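# Tight Quasi-Polynomial Complexity of Nonlinear Variational PDEs via Recursive Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte Carlo methods and deep networks are known to avoid the curse of dimensionality for broad classes of linear and semilinear PDEs. Much less is known when the highest-order term is nonlinear. For minimizers of uniformly convex energies $\int L(x,u,\nabla u)\,\mathrm dx$, the approximation bound of Marwah et al. (2023) has the form $d^{\mathrm{poly}(1/\epsilon)}$ and requires a strong spectral condition on $L$.

We determine the query complexity of this problem. For any Lagrangian with condition number $\kappa$, a recursive Monte Carlo algorithm, RP-MC, evaluates the solution and its gradient to $L^2$ error $\epsilon$ at the *quasi-polynomial* cost $d^{O(\sqrt\kappa\log(1/\epsilon))}$ in high dimension. The coefficients may be discontinuous and may oscillate on exponentially small scales. Unrolling the algorithm gives deep networks of the same size. We also prove a *matching lower bound*: every randomized algorithm needs $d^{\Omega(\sqrt\kappa\log(1/\epsilon))}$ queries, even to estimate the mean of the solution when only the forcing term is unknown.

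## 1 Introduction

Neural solvers for high-dimensional PDEs (Han et al., 2018; E and Yu, 2018) have raised the question of which equations can be solved at a cost that is not exponential in the dimension. Multilevel Picard methods give polynomial bounds for many semilinear parabolic and elliptic equations (Hutzenthaler et al., 2020; Beck, Gonon and Jentzen, 2020), including some with gradient-dependent nonlinearities (Hutzenthaler et al., 2022). In these results, second derivatives enter the equation linearly.

The basic problem of the calculus of variations, which is also the training objective of the deep Ritz method, does not have this form. The problem and its optimality condition are

$$\min_u\ \mathcal E(u)=\int L(x,u(x),\nabla u(x))\,\mathrm dx, \tag{Energy}$$

$$-\operatorname{div}\big(\partial_{\nabla u}L(x,u,\nabla u)\big)+\partial_uL(x,u,\nabla u)=0. \tag{Euler–Lagrange}$$

The diffusion matrix now depends on the unknown gradient. For linear equations, Marwah et al. (2021) and Chen et al. (2021) obtained networks of size $d^{O(\log(1/\epsilon))}$ by unrolling gradient descent in function space. Marwah et al. (2023) extended that approach to nonlinear energies, but their exponent is in general polynomial in $1/\epsilon$. This leaves the following question.

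> *What is the cost of minimizing a uniformly convex energy in high dimension?*

We show that the cost is $d^{\Theta(K)}$, where $K\asymp\sqrt\kappa\log(1/\epsilon)$ is the iteration count of accelerated gradient descent. Each iteration can be simulated at a multiplicative cost of $\mathrm{poly}(d)$, and no algorithm can avoid paying these factors. Our contributions are as follows.

- We give an algorithm, recursive projection Monte Carlo (RP-MC), with cost $(dK\log R)^{O(K)}$. Here $1/R$ is the spatial resolution of the coefficients. The algorithm needs only the gradient of the Lagrangian. It requires no smallness of the nonlinearity and no regularity assumption on the solution.
- We prove a lower bound of $d^{\Omega(K)}$ for all adaptive randomized algorithms. At a fixed condition number $\kappa\ge64$ and accuracy $\epsilon=1/d$, the complexity is therefore $d^{\Theta(\log d)}$. With polynomial condition number and accuracy, it is at least $\exp(d^{\Omega(1)})$.
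- We deduce quasi-polynomial size bounds for deep networks that approximate the solution and its gradient on the cube, with Dirichlet or natural boundary conditions.

## 2 Preliminaries

This section sets up the problem, expresses the projection onto gradients as an expectation, and states the assumptions.

**Notations.** We work on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, $d\ge2$, with its uniform probability measure. Euclidean and Frobenius norms are written $|\cdot|$, and the $L^2$ norm is written $\|\cdot\|$. The constants $c,C$ and those hidden in asymptotic notation are absolute. For $0<\epsilon\le1/2$, let

$$K=\big\lceil\sqrt\kappa\,\log(18/\epsilon^2)\big\rceil .$$

**The variational problem.** Write $Du=(u,\nabla u)\in\mathbb R^{1+d}$. The Lagrangian $L(x,p)$ is a Borel function on $\mathbb T^d\times\mathbb R^{1+d}$, normalized so that $L(x,0)=0$. Set $a(x,p)=\nabla_pL(x,p)$, and let $u_*$ minimize $\mathcal E$ over $H^1(\mathbb T^d)$. A *query* is one evaluation of $a$. Real arithmetic and draws from explicit one-dimensional distributions have unit cost.

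**The projection onto gradients.** The set $\mathcal J=\{Du:u\in H^1\}$ is a closed subspace of $L^2(\mathbb T^d;\mathbb R^{1+d})$. Its orthogonal projection is

$$\Pi=D(1-\Delta)^{-1}D^*,\qquad D^*(q_0,q')=q_0-\operatorname{div}q'.$$

Viewed as a function on $\mathcal J$, the energy has gradient $\Pi a(\cdot,P)$ at $P$. For $0<h\le1$, define the truncated projection $\Pi_h=e^{h(\Delta-1)}\Pi$. It has norm at most one on $L^2$ and commutes with translations. The next lemma is proved in Appendix D.

**Lemma 2.1.** *Let $\xi\sim\mathcal N(0,I_d)$. Independently, let $t$ have density $c_h^{-1}e^{-t}(1+1/t)$ on $[h,\infty)$, where $c_h$ is the normalizing constant. Define*

$$\zeta=\sqrt{2t}\,\xi,\qquad M=\frac{c_h}{1+1/t}\begin{pmatrix}1&-\xi^\top/\sqrt{2t}\\ \xi/\sqrt{2t}&(I-\xi\xi^\top)/(2t)\end{pmatrix}.$$

*Then $\Pi_hq(x)=\mathbb E[Mq(x+\zeta)]$ for every bounded measurable $q$, and*

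$$\big(\mathbb E\|M\|_{\rm op}^2\big)^{1/2}\le S:=2(d+2)\big(2+\log(1/h)\big).$$

**Assumptions.** We make two assumptions.

- **[A1]** For every $x$, the function $L(x,\cdot)$ is $1$-strongly convex, its gradient is $\kappa$-Lipschitz, and $|a(x,0)|\le1$.
- **[A2]** For some $R\ge2$ and every $\zeta\in\mathbb R^d$,
$$\int\omega(x,\zeta)^2\,\mathrm dx\le R|\zeta|,\qquad\text{where}\quad\omega(x,\zeta)=\sup_p\frac{|a(x+\zeta,p)-a(x,p)|}{1+|p|}.$$

Assumption [A1] is uniform ellipticity together with a normalization. It implies that $u_*$ exists, is unique, and satisfies $\|Du_*\|\le1$. Assumption [A2] permits jumps in $x$. Our bounds depend on $R$ only through $\log R$. This is useful when the coefficients are themselves deep networks, whose Lipschitz constants can be exponential in their size.

## 3 Proposed Methods

We first explain what fails in the semilinear approach and then describe RP-MC.

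### 3.1 Difficulties of the vanilla Picard iteration

For a semilinear equation, a Picard step uses only the first column of the matrix in Lemma 2.1. Its singularity $t^{-1/2}$ is integrable. A nonlinear principal part also requires the lower right block, which is the Gaussian weight for second derivatives (see Fahim et al., 2011).

This block has norm of order $d/t$. It is not integrable at $t=0$, and after truncation its size still grows with $d$. An error estimate that takes absolute values inside the expectation therefore gives no contraction.

### 3.2 Intuition of the recursion

The operator $\Pi$ has norm one on $L^2$, even though its Monte Carlo weights are large. We therefore prove convergence for an exact iteration in $L^2$ and control the simulation error separately.

Let $\beta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. For a pair $z=(p,p^-)$, define

$$G(x,z)=\big(\bar p-\kappa^{-1}a(x,\bar p),\ p\big),\qquad \bar p=p+\beta(p-p^-).$$

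We let $\Pi$, $\Pi_h$ and $M$ act on each member of a pair. Starting from $Z_0^\circ=Z_0=0$, consider

$$Z^\circ_{k+1}=\Pi\,G(\cdot,Z^\circ_k),\qquad Z_{k+1}=\Pi_h\,G(\cdot,Z_k). \tag{1}$$

The first sequence is Nesterov's method on $\mathcal J$. Schneider (2017) runs this method on a grid for homogenization problems.

The second sequence needs no grid. The value $Z_{k+1}(x)$ is an expectation involving $Z_k$ at random points, and these values can be computed when they are requested. Such on-demand evaluation also underlies multilevel Picard methods and the recursive score estimator of Huang et al. (2024).

### 3.3 Recursive Projection Monte Carlo

**Multilevel estimation.** Plain nested averaging would cost a factor of at least $\epsilon^{-2}$ at every depth. We avoid this with multilevel telescoping (Heinrich, 2001; Giles, 2008; Beck, Jentzen and Kruse, 2020).

Fix a maximal accuracy level $\ell$. Draw independent copies $(M_{k,i},\zeta_{k,i})$ of $(M,\zeta)$ for $0\le k<K$ and $1\le i\le4^\ell$. These samples are drawn once and used for all evaluation points.

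> **Algorithm 1: RP-MC, evaluation of $\widehat Z_{k,l}(x)$**
>
> 1. If $k=0$, return $0$.
> 2. For $j\ge0$, write $\widehat g_{k-1,j}(x')=G(x',\widehat Z_{k-1,j}(x'))$. Each such value is computed by a recursive call and one query. Set $\widehat g_{k-1,-1}=0$.
> 3. Return
> $$\sum_{j=0}^{l}4^{j-l}\sum_{i=1}^{4^{l-j}}M_{k-1,i}\,\big(\widehat g_{k-1,j}-\widehat g_{k-1,j-1}\big)(x+\zeta_{k-1,i}).$$

The output $\widehat P(x)$ is the first member of the pair $\widehat Z_{K,\ell}(x)$.

**Quasi-polynomial complexity.** Each step of the recursion multiplies the error by $O(S\ell)$. Each additional accuracy level halves the error and roughly quadruples the cost. Thus $\ell=O(K\log(SK))$ suffices, and the total cost is $(SK)^{O(K)}$.

## 4 Analysis of RP-MC

We now state the upper and lower bounds, compare them with earlier results, and outline the proofs.

### 4.1 Theoretical Results

**Theorem 4.1 (Complexity of RP-MC).** *Under [A1]–[A2], there are choices of $h$ and $\ell$ for which*

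$$\mathbb E\|\widehat P-Du_*\|^2\le\epsilon^2 .$$

*Evaluating $\widehat P$ at any point takes $(dK\log R)^{O(K)}$ queries and arithmetic operations.*

**Theorem 4.2 (Lower bound).** *There are absolute constants $c,C_0>0$ with the following property. Let $\kappa\ge64$, $\epsilon\le1/\kappa$ and $d\ge K^{C_0}$. There is a family of Lagrangians*

$$L(x,p)=\Phi(p)-\langle f(x),p\rangle,$$

*with a common function $\Phi$ and Lipschitz forcing terms $f$, that satisfies [A1]–[A2] with $R=\exp(O(K^3+K\log d))\le2^d$. Any randomized algorithm that estimates $\int u_*$ within $\epsilon$, with probability at least $2/3$ on every member of the family, makes at least $d^{cK}$ queries in the worst case.*

To compare the two theorems, run RP-MC at accuracy $\epsilon/4$ and average the first coordinate of $\widehat P$ over $O(\epsilon^{-2})\le e^{O(K)}$ uniform points. By Chebyshev's inequality, this estimates $\int u_*$ within $\epsilon$ with probability at least $2/3$. Hence, in the range of Theorem 4.2, the class with $R=2^d$ has query complexity

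$$d^{\,\Theta(\sqrt\kappa\,\log(1/\epsilon))}.$$

The same reduction extends the lower bound to pointwise evaluation with $L^2$ error $\epsilon/4$.

**Corollary 4.3 (Boundary conditions and deep networks).** *Let $L$ satisfy [A1] on $[0,1]^d$, and suppose that*

$$|a(x,p)-a(x',p)|\le R_0(1+|p|)\,|x-x'|$$

*for some $R_0\ge2$. Let $u_*$ minimize the energy over either $H_0^1$ or $H^1$. Then the guarantee of Theorem 4.1 holds at cost $N=(dK\log R_0)^{O(K)}$.*

*Moreover, $(u_*,\nabla u_*)$ is within $\epsilon$ in $L^2$ of a feedforward network built from at most $N$ copies of $a$, together with affine and ReLU units having $O(d^2N)$ weights.*

For example, suppose that $a$ is a ReLU network with $s\ge d$ weights of magnitude at most $2^s$. Then $\log R_0=O(s^2)$, and the approximating network has size $(sK)^{O(K)}$.

**Comparison with Barron-space bounds.** The closest earlier work is Marwah et al. (2023), which also unrolls preconditioned descent on the energy. It assumes that composition with the derivatives of $L$ sends Barron norm $b$ to at most $B_Lb^q$. The resulting Barron bound is

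$$O\big((dB_L)^{\max\{q\log(1/\epsilon),\ q^{\log(1/\epsilon)}\}}\big).$$

For $q>1$, the exponent is a power of $1/\epsilon$. We need no composition hypothesis, obtain a logarithmic exponent, and give an algorithm. Their networks have two layers, whereas ours are deep.

**Comparison with multilevel Picard methods.** The semilinear results cited in Section 1 have costs polynomial in $d$ and $1/\epsilon$. Theorem 4.1 reaches equations with a nonlinear principal part. Theorem 4.2 shows that its quasi-polynomial cost cannot be made polynomial on our class.

### 4.2 Proof Sketch

Let $P_K^\circ$ be the first member of $Z_K^\circ$. The error of RP-MC splits as

$$\|\widehat P-Du_*\|\le\underbrace{\|P_K^\circ-Du_*\|}_{\text{Term 1}}+\underbrace{\|Z_K-Z_K^\circ\|}_{\text{Term 2}}+\underbrace{\|\widehat Z_{K,\ell}-Z_K\|}_{\text{Term 3}}. \tag{2}$$

**Bounding Term 1.** This is the optimization error of Nesterov's method. It determines the depth $K$.

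**Bounding Term 2.** The truncated iterates inherit a modulus of continuity from [A2], with a loss of $(4S)^K$. Since $S$ is logarithmic in $1/h$, while truncation gains a power of $h$, a small enough $h$ absorbs this loss.

**Bounding Term 3.** Translations preserve the $L^2$ norm. The standard deviation of each multilevel correction is therefore controlled by $S$ times the errors at the preceding depth.

**The lower bound.** Consider a wave $W(X\bar\theta)$ with a hidden frequency vector $\bar\theta$. Each gradient value has a visible component, drawn from a small alphabet, and a second component that contains $\bar\theta$. A forcing term aligned with the visible component produces both, because the response must be a gradient. Polynomially many values of the forcing are needed to learn about $\bar\theta$, but the nonlinearity has access to it at a single point.

We use $\Phi$ to decode one symbol from $\bar\theta$. That symbol serves as one value of the forcing for a wave on a coarser scale. Repeating the construction multiplies the number of required queries by $d^{\Omega(1)}$ at each scale. The symbols are represented by vertices of a simplex, which lets a convex coupling transmit a fraction $1-O(\kappa^{-1/2})$ of the amplitude. The signal thus survives through $\Omega(K)$ scales.

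The construction combines three classical ideas: the chain used in first-order lower bounds (Nesterov, 2004), reiterated homogenization (Allaire and Briane, 1996), and composition of secret-sharing schemes (Benaloh and Leichter, 1988).

## 5 Conclusion

Uniformly convex variational problems with rough coefficients have randomized query complexity $d^{\Theta(\sqrt\kappa\log(1/\epsilon))}$ in high dimension. A recursive Monte Carlo simulation of accelerated gradient descent attains this bound and yields deep networks of the same size.

Two limits of the lower bound should be noted. Its forcing terms oscillate on very fine scales, with $R=d^{O(K)}$ when $\kappa$ and $\epsilon$ are fixed. It therefore does not exclude an algorithm that, at fixed $\kappa$, is polynomial jointly in $d$, $1/\epsilon$ and $R$. It also concerns queries and gives no lower bound on network size.

## Appendix A: Notations

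| Symbol | Description |
|---|---|
| $Z_k^\circ,\ Z_k$ | Exact and truncated iterates in (1) |
| $\widehat Z_{k,l}$ | Estimate of $Z_k$ at accuracy level $l$ |
| $g_k,\ \widehat g_{k,l}$ | $G(\cdot,Z_k)$ and $G(\cdot,\widehat Z_{k,l})$ |
| $\tau_\zeta q$ | The translate $q(\cdot+\zeta)$ |
| $\lVert q\rVert_{\mathbb E}$ | $(\mathbb E\lVert q\rVert^2)^{1/2}$ for a random field $q$ |

Convexity and $\kappa$-smoothness make $p\mapsto p-a(x,p)/\kappa$ a $1$-Lipschitz map. Since $|\bar p|\le\sqrt5\,|z|$, we obtain

$$\begin{aligned}|G(x,z)-G(x,z')|&\le3|z-z'|,\\ |G(x,z)|&\le1+3|z|,\\ |G(x+\zeta,z)-G(x,z)|&\le\omega(x,\zeta)(1+3|z|).\end{aligned}\tag{3}$$

## Appendix B: Proofs of the Main Results

### Proof of Theorem 4.1

For a sufficiently large absolute constant $C$, choose

$$\log(1/h)=C(K^2\log d+\log R),\qquad \ell=\lceil CK\log(SK)\rceil .$$

We bound each term of (2) by $\epsilon/3$.

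**Term 1.** Lemma C.1 gives the bound $\sqrt2\,e^{-K/(2\sqrt\kappa)}\le\epsilon/3$.

**Term 2.** Lemma C.2 gives the bound $(4S)^K\sqrt R\,(hd)^{1/4}$. With $T=\log(1/h)$, its logarithm is

$$K\log(8(d+2))+K\log(2+T)+\tfrac12\log R+\tfrac14\log d-T/4 .$$

We have $K\log(2+T)\le K\sqrt{2+T}\le(2+T)/8+2K^2$ and $\log(3/\epsilon)\le K$. The choice of $h$ therefore makes Term 2 at most $\epsilon/3$.

**Term 3.** Lemma D.1 bounds its root mean square by $(12S(\ell+1))^K2^{-\ell}$. This is at most $\epsilon/3$ by the choice of $\ell$.

**Cost.** Lemma D.2 gives at most $(3(\ell+1))^K4^\ell=(SK)^{O(K)}$ queries, each accompanied by $O(d^2)$ operations. Substituting the value of $S$ gives $(dK\log R)^{O(K)}$. ∎

### Proof of Theorem 4.2

Appendix E constructs a random Lagrangian from a labelled tree of depth $J=\Omega(K)$, whose root label is $1$ or $2$. Lemma E.3 verifies the assumptions. By Lemma E.4, an estimate of $\int u_*$ within $\epsilon$ determines the root label.

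Each query can be answered by reading one leaf label. By Lemma E.5, an algorithm that reads fewer than $w^J$ leaves has transcript distributions at total variation distance less than $1/3$ under the two root labels. It cannot succeed with probability $2/3$ under both. Since $w\ge d^{1/9}$, we have $w^J=d^{\Omega(K)}$. ∎

### Proof of Corollary 4.3

**Reflection.** The proof of Theorem 4.1 does not use the side length of the torus, so we may work on $\mathbb R^d/(2\mathbb Z)^d$.

For $\sigma\in\{\pm1\}^d$, set $\pi(\sigma)=\prod_i\sigma_i$ in the Dirichlet case and $\pi(\sigma)=1$ otherwise. Let $O_\sigma=\pi(\sigma)\operatorname{diag}(1,\sigma)$, and extend $L$ by

$$\widetilde L(\sigma x,p)=L(x,O_\sigma p),\qquad x\in(0,1)^d,$$

where $\sigma x$ is the coordinatewise product. The extended energy is invariant under $u\mapsto\pi(\sigma)u(\sigma\,\cdot)$, so its unique minimizer is invariant too. The invariant $H^1$ functions are exactly the odd extensions of $H_0^1$ functions in the Dirichlet case, and the even extensions of $H^1$ functions otherwise. The periodic minimizer therefore restricts to $u_*$.

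For the extension, $\omega\le2\kappa$ everywhere. The points $x$ and $x+\zeta$ lie in different unit cubes with probability at most $\sqrt d\,|\zeta|$. When they lie in the same cube, $\omega\le R_0|\zeta|$. Thus [A2] holds with $R=4\kappa^2\sqrt d+2\kappa R_0$.

Apply Theorem 4.1, draw one uniform $\sigma$, and output $x\mapsto O_\sigma\widehat P(\sigma x)$. Its mean square error on the cube equals that of $\widehat P$ on the torus.

**The network.** Run this construction at accuracy $\epsilon/2$ and fix a realization with error at most $\epsilon/2$. The unrolled computation consists of affine maps and evaluations of

$$O_{\sigma'}\,a\big(\operatorname{fold}(\sigma x+\zeta),\,O_{\sigma'}p\big).$$

Here $\zeta$ is a fixed shift, $\operatorname{fold}$ reflects a point back into the cube, and $\sigma'$ records the reflections.

For $x\in[0,1]^d$, each coordinate of the folded point is piecewise linear with at most one breakpoint. Each sign in $\sigma'$ is a step function, which $O(1)$ ReLU units reproduce outside a set of arbitrarily small measure. All intermediate values are bounded. Multiplication of a value $|z|\le B$ by a sign $s$ is implemented by $sz=|z+Bs|-B$.

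The resulting network agrees with the computation outside an arbitrarily small set. After clipping its output to the range of the computation, we can make the additional $L^2$ error less than $\epsilon/2$. ∎

## Appendix C: Lemmas for Bounding Optimization and Truncation Error

**Lemma C.1.** *For every $k$, $\|P_k^\circ-Du_*\|^2\le2e^{-k/\sqrt\kappa}$.*

*Proof.* Let $F$ be $1$-strongly convex and $\kappa$-smooth on a Hilbert space. Nesterov's method, with step $1/\kappa$, momentum $\beta$ and $P_{-1}=P_0$, satisfies

$$F(P_k)-F(P_*)\le(1-\kappa^{-1/2})^k\Big(F(P_0)-F(P_*)+\tfrac12\|P_0-P_*\|^2\Big)$$

(Nesterov, 2004, Section 2.2.1; the proof uses only the inner product).

Apply this to the energy on $\mathcal J$ with $P_0=0$. The gradient at $0$ has norm at most one, so $F(0)-F(P_*)\le1/2$ and $\|P_*\|\le1$. Finally, strong convexity bounds the left side below by $\frac12\|P_k-P_*\|^2$. ∎

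**Lemma C.2.** *For every $k$,*

$$\|g_k\|_\infty\le(4S)^k,\qquad\|Z_k-Z_k^\circ\|\le(4S)^k\sqrt R\,(hd)^{1/4}.$$

*Proof.* Let $b_k=1+3\|Z_k\|_\infty$. By (3) and Lemma 2.1, $\|g_k\|_\infty\le b_k$ and $b_{k+1}\le1+3Sb_k\le4Sb_k$. Since $b_0=1$, the first claim follows.

By (3) and [A2],

$$\|\tau_\zeta g_k-g_k\|\le b_k\sqrt{R|\zeta|}+3\|\tau_\zeta Z_k-Z_k\|.$$

The last norm vanishes for $k=0$. For $k\ge1$ it is at most $\|\tau_\zeta g_{k-1}-g_{k-1}\|$, because $\Pi_h$ is a contraction that commutes with translations. Induction gives

$$\|\tau_\zeta g_k-g_k\|\le2(4S)^k\sqrt{R|\zeta|}.$$

Averaging over $\zeta=\sqrt{2h}\,\xi$, we obtain

$$\|(\Pi-\Pi_h)g_k\|\le h\|g_k\|+\|g_k-e^{h\Delta}g_k\|\le4(4S)^k\sqrt R\,(hd)^{1/4}.$$

Finally,

$$\|Z_{k+1}-Z_{k+1}^\circ\|\le3\|Z_k-Z_k^\circ\|+\|(\Pi-\Pi_h)g_k\|.$$

The second claim follows by induction, since $3+4\le4S$. ∎

## Appendix D: Lemmas for Bounding Monte Carlo Error

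*Proof of Lemma 2.1.* The Laplace representation of the resolvent gives

$$\Pi_h=\int_h^\infty e^{-t}De^{t\Delta}D^*\,\mathrm dt.$$

By Gaussian integration by parts, the value, gradient and Hessian of $e^{t\Delta}g$ at $x$ are expectations of $g(x+\sqrt{2t}\,\xi)$ against the respective weights

$$1,\qquad \frac{\xi}{\sqrt{2t}},\qquad\frac{\xi\xi^\top-I}{2t}.$$

Hence $De^{t\Delta}D^*q(x)=\mathbb E_\xi[B\,q(x+\sqrt{2t}\,\xi)]$, where $B$ is the block matrix in the lemma. Integrating against the density of $t$ proves the identity.

For the moment bound, note that

$$\|B\|_{\rm op}\le1+\frac{|\xi|}{\sqrt{2t}}+\frac{1+|\xi|^2}{2t}\le2(1+|\xi|^2)(1+1/t).$$

Also $\mathbb E(1+|\xi|^2)^2\le(d+2)^2$ and $c_h\le2+\log(1/h)$. ∎

**Lemma D.1.** *Let $\Gamma=12S(\ell+1)$. For $k\le K$ and $l\le\ell$,*

$$\|\widehat Z_{k,l}-Z_k\|_{\mathbb E}\le\Gamma^k2^{-l}.$$

*Proof.* The claim is trivial for $k=0$. Assume it at depth $k$. By (3), for $j\ge1$,

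$$\|\widehat g_{k,j}-\widehat g_{k,j-1}\|_{\mathbb E}\le9\Gamma^k2^{-j}.$$

This also holds for $j=0$, since Lemma C.2 gives $\|\widehat g_{k,0}\|_{\mathbb E}\le(4S)^k+3\Gamma^k\le4\Gamma^k$.

Condition on the samples whose first index is less than $k$. They determine all the fields $\widehat g_{k,j}$, and these fields are bounded. By telescoping, the conditional mean of $\widehat Z_{k+1,l}$ is $\Pi_h\widehat g_{k,l}$.

For a fixed field $q$, translation invariance gives $\mathbb E\|M\tau_\zeta q\|^2\le S^2\|q\|^2$. The $j$-th average in Algorithm 1 has $4^{l-j}$ conditionally independent terms. Its fluctuation therefore has norm at most $2^{j-l}S\cdot9\Gamma^k2^{-j}$. The triangle inequality yields

$$\|\widehat Z_{k+1,l}-Z_{k+1}\|_{\mathbb E}\le3\Gamma^k2^{-l}+9S(l+1)\Gamma^k2^{-l}\le\Gamma^{k+1}2^{-l}.\qquad∎$$

**Lemma D.2.** *Evaluating $\widehat g_{k,l}$, and hence $\widehat Z_{k,l}$, at one point takes at most $(3(\ell+1))^k4^l$ queries.*

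*Proof.* The query counts satisfy $N_{0,l}=1$, $N_{k,-1}=0$ and

$$N_{k+1,l}\le1+\sum_{j=0}^l4^{l-j}(N_{k,j}+N_{k,j-1}).$$

Under the induction hypothesis, the right side is at most $1+2(\ell+1)(3(\ell+1))^k4^l\le(3(\ell+1))^{k+1}4^l$. ∎

## Appendix E: Lemmas for the Lower Bound

Assume the hypotheses of Theorem 4.2, with $C_0$ sufficiently large. Set

$$r=\lfloor\sqrt\kappa\rfloor\ge8,\qquad\gamma=\frac4r,\qquad J=\Big\lfloor\frac r{24}\log\frac1\epsilon\Big\rfloor,\qquad\delta=\Big(\frac{\epsilon}{32\kappa J}\Big)^2.$$

Then $J\ge1$, $J=\Theta(K)$, and $r,J\le K\le d^{1/C_0}$.

Let $n$ be the largest perfect square with $Jr(n+1)\le d$, and let $w=\lfloor n^{1/4}\rfloor$. For large $C_0$, we have $n\ge\sqrt d$ and $w\ge d^{1/9}$, and $d$ exceeds any required absolute constant.

### E.1 Waves and Keys

Let $v_1,\dots,v_{r+1}\in\mathbb R^r$ be unit vectors with $\langle v_s,v_{s'}\rangle=-1/r$ for $s\ne s'$. They form a regular simplex of inradius $1/r$, so

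$$|z|/r\le\max_s\langle v_s,z\rangle\le|z|.$$

Define

$$W(z)=\min_{b\in\mathbb Z^r}\max_s\langle v_s,z-b\rangle .$$

This function is periodic, $1$-Lipschitz and piecewise affine. It takes values in $[0,\sqrt r]$, and $\nabla W\in\{v_1,\dots,v_{r+1}\}$ almost everywhere.

A *key* is a vector $\theta\in\{\pm n^{-1/2}\}^n$. Put $\bar\theta=\sqrt n\,(1,\theta)\in\mathbb Z^{1+n}$. Partition $[0,1)^{r\times(1+n)}$ into cubic cells of side $1/Q$. Call a cell $c$ *good* for $\theta$ if $\nabla W(X\bar\theta)$ equals a single vector $v_s$ for almost every $X\in c$. In that case set $\operatorname{lab}(\theta,c)=s$. Otherwise set $\operatorname{lab}(\theta,c)=1$.

**Lemma E.1.** *Let $Q=\lceil e^{Cr^2}n/\delta\rceil$ for a large absolute constant $C$.*

1. *For every key, the cells that are not good have total measure at most $\delta$.*
2. *There are disjoint nonempty sets of keys $\Theta_1,\dots,\Theta_{r+1}$ such that distinct keys in their union satisfy $|\langle\theta,\theta'\rangle|\le1/r$. They can be chosen so that any adaptive algorithm reading at most $w$ values of $\operatorname{lab}(\theta,\cdot)$ has transcript distributions within total variation distance $\alpha=e^{-\sqrt n/4}$ when $\theta$ is uniform on $\Theta_s$ and when it is uniform on $\Theta_{s'}$.*

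*Proof.* (1) For $z\in[-1,2]^r$, a minimizing lattice point satisfies $|z-b|\le r^{3/2}$. Thus only $e^{O(r^2)}$ affine functions take part in the definition of $W$ on this box. The interfaces between its pieces lie in $e^{O(r^2)}$ hyperplanes.

Within one cell, $X\bar\theta$ varies by at most $2n\sqrt r/Q$. If $X$ lies in a cell that is not good, then $X\bar\theta\bmod1$ is within this distance of one of the hyperplanes. For uniform $X$, the point $X\bar\theta\bmod1$ is uniform on $[0,1)^r$. A slab of half-width $b$ meets the unit cube in measure at most $2b\sqrt r$. A union bound proves the claim.

(2) Draw $N_0=\lceil e^{\sqrt n}\rceil$ independent uniform keys for each class. By Hoeffding's inequality, the inner-product condition fails with probability at most

$$2\big((r+1)N_0\big)^2e^{-n/(2r^2)}<1/2.$$

When the condition holds, all the drawn keys are distinct.

Consider all sets of keys specified by at most $w$ conditions of the form $\operatorname{lab}(\theta,c)=s$. There are at most $((r+1)Q^d+1)^w=\exp(d^{O(1)})$ such sets. For each set and each class, the empirical frequency differs from its expectation by more than $N_0^{-1/3}$ with probability at most $2e^{-2N_0^{1/3}}$. Since $N_0\ge e^{d^{1/4}}$, with probability greater than $1/2$ none of these deviations occurs. Fix classes with both properties.

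A deterministic algorithm has at most $(r+1)^w$ transcripts. Each has probabilities under two classes that differ by at most $2N_0^{-1/3}$. The total variation distance is therefore at most $(r+1)^wN_0^{-1/3}\le\alpha$. For a randomized algorithm, condition on its random bits. ∎

### E.2 The Convex Coupling

Divide the coordinates of $x$ into matrix blocks $X_1,\dots,X_J\in\mathbb T^{r\times(1+n)}$. Any remaining coordinates are unused. Write $y_0\in\mathbb R$ for the component of $p$ that corresponds to $u$. Write $(y_j,Y_j)\in\mathbb R^r\times\mathbb R^{r\times n}$ for the component that corresponds to $\nabla_{X_j}u$.

Define amplitudes and forces by

$$t_j=\frac\gamma2(1-\gamma)^{J-j}\quad(0\le j\le J),\qquad\lambda_1=t_0,\qquad\lambda_{j+1}=\lambda_j+2t_j .$$

Summing geometric series gives $\lambda_j\le2t_j/\gamma$ for $j\le J$, and $\lambda_{J+1}\le1$. Using $1-\gamma\ge e^{-2\gamma}$, $r\le\epsilon^{-1/2}$ and $\epsilon\le1/64$, we also have

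$$t_0\ge\frac2r\,e^{-8J/r}\ge2\epsilon^{5/6}\ge4\epsilon. \tag{4}$$

For $\theta\in\Theta_s$, set $e_j(\theta)=v_s$ when $j\ge2$, and set $e_1(\theta)=\mathbf 1\{s=1\}\in\mathbb R$. In both cases,

$$|e_j(\theta)|\le1,\qquad\langle e_j(\theta),e_j(\theta')\rangle\ge-1/r.$$

**Lemma E.2.** *For each $1\le j\le J$, there is a convex $(\kappa-1)$-smooth function $\Psi_j$, with $\Psi_j(0)=0$ and $\nabla\Psi_j(0)=0$, such that*

$$\nabla\Psi_j\big(t_{j-1}e_j(\theta),\ t_jv_s\theta^\top\big)=\lambda_j\big(-e_j(\theta),\ v_s\theta^\top\big)$$

*for every $s$ and every $\theta\in\bigcup_i\Theta_i$.*

*Proof.* Let $\rho=\lambda_j/(\kappa-1)$. Since $\kappa-1\ge r^2/2=8/\gamma^2$, we have $\rho\le\gamma t_j/4$. Define

$$N_{s,\theta}=\big(-e_j(\theta),\ v_s\theta^\top\big),\qquad A_{s,\theta}=\big((t_{j-1}+\rho)e_j(\theta),\ (t_j-\rho)v_s\theta^\top\big).$$

Let $\mathcal C_j$ be the convex hull of $0$ and all the points $A_{s,\theta}$. Then

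$$\langle N_{s,\theta},A_{s,\theta}\rangle\ge t_j-t_{j-1}-2\rho\ge\frac{\gamma t_j}2=\frac{2t_j}r.$$

If $(s',\theta')\ne(s,\theta)$, then $\langle v_s,v_{s'}\rangle\langle\theta,\theta'\rangle\le1/r$. Hence

$$\langle N_{s,\theta},A_{s',\theta'}\rangle\le\frac{t_{j-1}+\rho}r+\frac{t_j-\rho}r\le\frac{2t_j}r.$$

Thus $N_{s,\theta}$ is an outward normal to $\mathcal C_j$ at $A_{s,\theta}$. The point in the statement is $A_{s,\theta}+\rho N_{s,\theta}$, so its projection onto $\mathcal C_j$ is $A_{s,\theta}$. The function

$$\Psi_j=\frac{\kappa-1}2\operatorname{dist}(\cdot,\mathcal C_j)^2$$

has all the required properties. ∎

The known part of the Lagrangian is

$$\Phi(p)=\tfrac12|p|^2+\sum_{j=1}^J\Psi_j(y_{j-1},Y_j).$$

### E.3 The Forcing and the Solution

Consider a tree of depth $J$ in which the children of each node are indexed by the cells. The root has a label $s_0\in\{1,2\}$. An internal node with label $s$ independently draws a uniform key $\theta\in\Theta_s$, and gives its child $c$ the label $\operatorname{lab}(\theta,c)$.

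Let $m=\lceil2dQ/\delta^2\rceil$, and let $c_j(x)$ be the cell containing $m^jX_j\bmod1$. A point $x$ determines the path $(c_1(x),\dots,c_J(x))$. Write $s_j(x)$ for the label at depth $j$ on this path, and $\theta_j(x)$ for the key at depth $j-1$. Then $\theta_j\in\Theta_{s_{j-1}}$, and $\theta_j$ depends only on $X_1,\dots,X_{j-1}$.

To smooth the jumps between cells, put $\chi_1=1$ and, for $2\le j\le J+1$,

$$\chi_j(x)=\min\Big\{1,\ \frac{2d}\delta\min_{i<j}\min_{b,b'}\operatorname{dist}\big(Qm^i(X_i)_{bb'},\mathbb Z\big)\Big\}.$$

This function vanishes on the cell boundaries of the first $j-1$ blocks. It equals one outside a set of measure at most $\delta$, and it is $\delta m^j$-Lipschitz.

Let $f(x)$ have $y_J$-component $\lambda_{J+1}\chi_{J+1}(x)\,v_{s_J(x)}$ and all other components zero. Set

$$L(x,p)=\Phi(p)-\langle f(x),p\rangle.$$

The entire function $L(x,\cdot)$ is determined by $x$ and one leaf label.

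**Lemma E.3.** *Every such $L$ satisfies [A1]–[A2] with $R=2m^{J+1}=\exp(O(K^3+K\log d))\le2^d$.*

*Proof.* The functions $\Psi_j$ act on disjoint groups of coordinates. Hence $\Phi$ is $1$-strongly convex and $\kappa$-smooth. Also $|a(x,0)|=|f(x)|\le1$.

The forcing is $m^{J+1}$-Lipschitz, since $\chi_{J+1}$ vanishes wherever $s_J$ can jump. Therefore $\omega(x,\zeta)^2\le2m^{J+1}|\zeta|$. Finally, $\log(1/\delta)=O(K)$, so $\log m=O(K^2+\log d)$. ∎

**Lemma E.4.** *For every realization of the tree,*

$$\Big|\int u_*-t_0\mathbf 1\{s_0=1\}\Big|\le\epsilon/2 .$$

*By (4), an estimate of $\int u_*$ within $\epsilon$ therefore determines $s_0$.*

*Proof.* Define a field $P$ by

$$y_0=t_0\mathbf 1\{s_0=1\},\qquad(y_j,Y_j)=t_j\,v_{s_j}(1,\theta_j^\top),$$

with zeros in the unused coordinates. We show that $P$ is close to $\mathcal J$ and that $a(\cdot,P)$ is close to $\mathcal J^\perp$.

Let $V_j(x)=\nabla W(m^jX_j\bar\theta_j(x))$. By Lemma E.1, $V_j=v_{s_j}$ outside a set of measure at most $\delta$.

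*The field is close to a gradient.* The function

$$u=t_0\mathbf 1\{s_0=1\}+\sum_{j=1}^J\frac{t_j}{m^j\sqrt n}\,\chi_j\,W(m^jX_j\bar\theta_j)$$

is periodic and Lipschitz. Its $j$-th summand has absolute value at most $\delta$. The gradient of that summand in the earlier blocks comes only from $\chi_j$, and also has norm at most $\delta$.

Its gradient in block $j$ is $t_j\chi_jV_j(1,\theta_j^\top)$. This agrees with block $j$ of $P$ outside a set of measure $2\delta$, and differs from it by at most $2\sqrt2$ on that set. Summing over $j$ gives

$$\|Du-P\|\le6J\sqrt\delta. \tag{5}$$

*The flux is close to divergence-free.* Since $\theta_j\in\Theta_{s_{j-1}}$, Lemma E.2 applies to every coupling at $P(x)$. The $y_0$-component of $a(x,P(x))$ is $(t_0-\lambda_1)\mathbf 1\{s_0=1\}=0$. Wherever $\chi_{J+1}=1$, block $j$ of $a(x,P(x))$ is

$$\big((t_j-\lambda_{j+1})v_{s_j},\ (t_j+\lambda_j)v_{s_j}\theta_j^\top\big)=(t_j+\lambda_j)\,v_{s_j}(-1,\theta_j^\top).$$

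For $j=J$, the term with $\lambda_{J+1}$ comes from the forcing. Where $\chi_{J+1}<1$, this formula is off by at most one, and only in the $y_J$-component.

Let $F$ be the field with blocks $(t_j+\lambda_j)V_j(-1,\theta_j^\top)$ and all other components zero. Fix all blocks except $X_j$. Then $\theta_j$ is fixed, and $(-1,\theta_j)\perp\bar\theta_j$. Consequently $V_j$ is unchanged when any row of $X_j$ is translated along $(-1,\theta_j)$. Integrating by parts along these directions shows that block $j$ of $F$ is orthogonal to $\nabla_{X_j}\varphi$ for every $\varphi\in H^1$. Thus $\Pi F=0$.

Since $t_j+\lambda_j\le1$, we also have

$$\|a(\cdot,P)-F\|\le3J\sqrt\delta+\sqrt\delta\le4J\sqrt\delta. \tag{6}$$

*Comparison with the minimizer.* Strong convexity, (5) and (6) give

$$\|Du-Du_*\|\le\|\Pi a(\cdot,Du)\|\le\|a(\cdot,Du)-F\|\le(6\kappa+4)J\sqrt\delta .$$

Hence $\|Du_*-P\|\le16\kappa J\sqrt\delta=\epsilon/2$. Integrating the $y_0$-component proves the lemma. ∎

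### E.4 Hiding the Root Label

**Lemma E.5.** *For any adaptive randomized algorithm that reads fewer than $w^J$ leaves, the transcript distributions under $s_0=1$ and $s_0=2$ are at total variation distance less than $1/3$.*

*Proof.* Let $\mathcal D_{j,s}$ be the law of the leaf labels in a tree of depth $j$ with root label $s\in\{1,\dots,r+1\}$. Let $\alpha_j$ be the largest total variation distance between transcripts, including random bits, over all pairs of root labels and all algorithms making fewer than $w^j$ queries. Clearly $\alpha_0=0$. We claim that

$$\alpha_{j+1}\le\alpha+2w^{j+1}\alpha_j. \tag{7}$$

Consider an algorithm making fewer than $w^{j+1}$ queries to a tree of depth $j+1$. Condition on the root key. The labels $s_c$ of the children are now fixed, and their subtrees are independent with laws $\mathcal D_{j,s_c}$.

Define a *delayed oracle* for subtree $c$ as follows. It answers the first $w^j-1$ queries using $\mathcal D_{j,1}$, conditioned on its previous answers. It answers later queries using $\mathcal D_{j,s_c}$, conditioned on its previous answers. If that conditioning event has probability zero, it answers $1$.

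Replace the true oracles by delayed ones, one at a time, in the order in which the subtrees are first visited. Two consecutive experiments agree until the subtree being replaced is first visited. From then on, the algorithm and the other oracles together form a randomized algorithm that queries this one subtree. Up to just before its $w^j$-th query, the two transcript laws differ by at most $\alpha_j$. Afterwards both experiments use the same transition probabilities.

Each replacement therefore changes the transcript law by at most $\alpha_j$. Fewer than $w^{j+1}$ subtrees are visited, so the total change is at most $w^{j+1}\alpha_j$. This bound remains valid after averaging over the root key.

When all oracles are delayed, the label $s_c$ is used only if subtree $c$ receives at least $w^j$ queries. This happens for fewer than $w$ children. The whole experiment is then a randomized algorithm that reads fewer than $w$ values of $\operatorname{lab}(\theta,\cdot)$. By Lemma E.1, its laws under two root labels differ by at most $\alpha$. The triangle inequality proves (7).

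Iterating (7) gives

$$\alpha_J\le(3w^J)^J\alpha\le\exp\big(2J^2\log n-\sqrt n/4\big)<1/3,$$

where the last inequality uses $J\le d^{1/C_0}$ and $\sqrt d\le n\le d$. ∎
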